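\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setenumerate{label=(\alph*)}
\newcommand{\R}{\mathbb R}
\newcommand{\YY}{\mathbb Y}
\newcommand{\BB}{\mathbb B}
\newcommand{\DD}{\mathbb D}
\newcommand{\MM}{\mathbb M}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Fo}{\mathbf F}
\newcommand{\Go}{\mathbf G}
\newcommand{\No}{\mathbf N}
\newcommand{\Ao}{\mathbf A}
\newcommand{\nn}{\bm\Phi}
\newcommand{\reg}{\mathcal R}
\newcommand{\tik}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
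\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Information loss of two-step methods for nonlinear\\ inverse problems with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-step methods compute a classical reconstruction and pass it to a trained network, which never sees the data. For nonlinear problems the first step can destroy information that no network can restore. We bound this loss for variational regularization with Gaussian white noise. Whenever the Tikhonov functional is defined and has global minimizers, the data can be resimulated from the minimizer, with an explicit dimension-free bound on the Kullback--Leibler error. For unconstrained differentiable problems this error is at most the mean squared linearization error divided by twice the noise variance. No convexity or smallness is required. In Hilbert scales, under a two-sided smoothing estimate and a quadratic bound on the linearization error, we find the sharp smoothness threshold for asymptotic sufficiency of Tikhonov regularization. Above it, post-processing matches the mean squared error of every reconstruction method at every signal in a smoothness ball, up to a factor $1+o(1)$ and an exponentially small term. Below it, sufficiency fails for an operator in the same class and every a priori parameter choice. For finite-dimensional semialgebraic problems, including saturated tomography, the loss tends to zero at each fixed signal under a suitable parameter choice. Post-processing maps are only required to be measurable.
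\end{abstract}

\section{Introduction}

Let $\Fo\colon\DD\to\YY$ be a possibly nonlinear operator with values in a Hilbert space. We consider the problem
\begin{equation}\label{eq:ip}
\text{estimate } x\in\DD \text{ from } y^\delta=\Fo(x)+\delta\xi ,
\end{equation}
where $\xi$ is Gaussian white noise and $\delta>0$ is known. A two-step method has the form $\nn\Go_\alpha$. The first step is a classical reconstruction, here a global minimizer
\begin{equation}\label{eq:var}
\Go_\alpha(y)\in\argmin\Big\{\tfrac12\norm{\Fo(z)-y}^2+\alpha\reg(z)\;\Big|\;z\in\DD\Big\},
\end{equation}
and the second step $\nn$ is learned from examples. Since $\nn$ has no access to $y^\delta$, this architecture has a limit that no amount of training can move. We ask how far that limit lies from the performance of methods that use the data directly.

\subsection*{Background}

Post-processing \cite{jin} is among the most common forms of learned reconstruction. Its main competitors are learned iterative schemes \cite{adler}, which return to the data many times. Convergence of two-step methods was proved for linear problems in \cite{schwab}; see also \cite{hwang}. Boink, Haltmeier, Holman and Schwab \cite{boink} treated nonlinear problems with deterministic noise. They showed that uniformly Lipschitz networks which approach a data-consistent limit fast enough preserve the convergence rate of the first step on a transformed source set. These results compare $\nn\Go_\alpha$ with $\Go_\alpha$. They leave open how it compares with other learned methods, which may converge much faster on a particular signal class.

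For linear $\Fo$ and quadratic $\reg$ the answer is elementary. The minimizer determines $\Fo^*y^\delta$, which is a sufficient statistic; this sufficiency is used for learned Bayesian inversion in \cite{orozco}. For nonlinear models, compression to the gradient of the log-likelihood is justified by a local expansion \cite{alsing}. The closest theory is that of regular models with a fixed number of parameters. There the maximum likelihood estimator is asymptotically sufficient \cite{lecam}, and its limiting loss of Fisher information is a curvature term \cite{fisher,efron}. Inverse problems are typically infinite-dimensional, non-injective or nonsmooth, and fall outside that theory. Nonparametric equivalence theorems such as \cite{brown} compare different observation models. Results such as \cite{nickl} bound the error of $\Go_\alpha$, but not the information that it retains.

\subsection*{Two-step methods versus arbitrary methods}

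We try to simulate new data from $z=\Go_\alpha(y^\delta)$ without knowing $x$. If the simulated data have nearly the law $P_x$ of the true data, then any method can be run on them, and it thereby becomes a two-step method. We prove the following.

\begin{enumerate}
\item \emph{An information inequality} (Theorem~\ref{thm:main}). If $\Fo$ and $\reg$ are differentiable on a linear space, there is a simulation with law $P_x^S$ such that
\begin{equation}\label{eq:intro}
\KL(P_x\,\|\,P_x^S)\le\frac1{2\delta^2}\,\E\norm{\Fo(x)-\Fo(z)-\Fo'(z)(x-z)}^2
\quad\text{for all }x\in\DD .
\end{equation}
This holds for all $\alpha$ and $\delta$ and in every dimension, provided \eqref{eq:var} is defined in the sense of Section~\ref{sec:setting}. The general form needs no differentiability.

\item \emph{A sharp threshold} (Theorems~\ref{thm:above} and~\ref{thm:below}). For mildly ill-posed problems on $d$-dimensional domains that satisfy Assumption~\ref{ass}, there is an explicit smoothness $s_*$. If $s>s_*$, then post-processing a single Tikhonov reconstruction reproduces the mean squared error of any method on a ball of smoothness $s$, including the leading constant, up to an exponentially small term. If $s<s_*$, then the data cannot be simulated for some operator in the class. If $s<s_*-d/4$, then for this operator there are signal classes on which exact recovery is possible with probability tending to one, while every two-step method has relative error at least $1/2$ with probability tending to one.

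\item \emph{Discretized problems} (Theorem~\ref{thm:tame}). For finite-dimensional semialgebraic $\Fo$ and $\reg\ge0$, and $\alpha=O(\delta^2)$, the loss tends to zero at every fixed signal. Neither injectivity nor smoothness is needed. This covers both examples computed in \cite{boink}.
\end{enumerate}

Our post-processing maps are measurable. We do not bound their Lipschitz constants or the cost of learning them. The threshold is sharp for sufficiency; we do not decide the comparison of mean squared errors for $s_*-d/4\le s\le s_*$.

The main difficulty is that $z$ depends on the noise, so the information kept by the first step is selected by the noise itself. We show that, conditionally on $\Fo(z)$, the data are still sub-Gaussian with the original variance. Geometrically, this conditions a Gaussian measure on the faces of a convex function. Caravenna and Daneri \cite{caravenna} proved that in finite dimensions such conditional measures are absolutely continuous. Curvature bounds for other convex decompositions are due to Klartag \cite{klartag} and Ciosmak \cite{ciosmak}. Our proof uses McCann's displacement convexity \cite{mccann} along the generalized geodesics of Ambrosio, Gigli and Savar\'e \cite{ags}. The point is that a generalized geodesic based at the law of $\Fo(z)$ never leaves a face.

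\subsection*{Outline}

Section~\ref{sec:loss} proves the information inequality. Section~\ref{sec:rates} derives the convergence rates and shows that the threshold is sharp. Section~\ref{sec:ex} treats discretized problems and tomography with a nonlinear detector. Section~\ref{sec:concl} gives a short summary.

\section{Information loss of variational regularization}\label{sec:loss}

\subsection{Variational regularization with white noise}\label{sec:setting}

Let $(\YY,\norm\cdot)$ be a separable Hilbert space. We realize $\xi$ in a separable Banach space $\BB$ in which $\YY$ is continuously and densely embedded. Thus $\BB^*\subseteq\YY\subseteq\BB$, and $\ip v\xi$ is centered Gaussian with variance $\norm v^2$ for $v\in\BB^*$. The dual norm is $\norm\cdot_*$. Bounded subsets of $\BB^*$ carry the topology of $\YY$, and the pairing is jointly continuous on the product of such a set with $\BB$.

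For $m\in\YY$ let $\gamma_m$ be the law of $m+\delta\xi$. These measures have the same null sets. We fix an orthonormal basis $(e_k)\subseteq\BB^*$ of $\YY$ and put $\Pi_ny=\sum_{k\le n}\ip{e_k}ye_k$. Then $\Pi_n\xi\to\xi$ in mean square in $\BB$. See \cite{bogachev} for these and the other standard facts on Gaussian measures used below.

The domain $\DD$ is a Borel subset of a separable Banach space. The maps $\Fo\colon\DD\to\YY$ and $\reg\colon\DD\to\R$ are Borel, and $\Fo(\DD)\subseteq\BB^*$. The last condition is void for $\YY=\BB=\R^n$. Dropping the term $\frac12\norm y^2$ from \eqref{eq:var} gives
\[
\tik_y(z)=\tfrac12\norm{\Fo(z)}^2-\ip{\Fo(z)}y+\alpha\reg(z),\qquad y\in\BB .
\]

\begin{definition}[Variational reconstruction]\label{def:var}
For fixed $\alpha>0$, a variational reconstruction is a Borel map $\Go_\alpha\colon\BB\to\DD$ such that $\Go_\alpha(y)$ minimizes $\tik_y$ for almost every $y$.
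\end{definition}

We write $P_x=\gamma_{\Fo(x)}$, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

\begin{definition}[Deficiency \cite{lecam}]
For a Markov kernel $S$ from $\DD$ to $\BB$, let $P_x^S=\int S(\Go_\alpha(y),\cdot)\,dP_x(y)$. The deficiency of $\Go_\alpha$ on $\MM\subseteq\DD$ is
\[
\Delta(\Go_\alpha,\delta,\MM)=\inf_S\,\sup_{x\in\MM}\TV(P_x,P_x^S)\in[0,1].
\]
The reconstruction is asymptotically sufficient on $\MM$ if this tends to zero as $\delta\to0$.
\end{definition}

Let $\Psi$ be any method. Applying $\Psi$ to a sample of $S(\Go_\alpha(y^\delta),\cdot)$ is a randomized two-step method. For any loss with values in $[0,1]$, its risk at $x$ differs from that of $\Psi$ by at most $\TV(P_x,P_x^S)$. If the risk is averaged over a prior, Fubini's theorem lets us fix the random seed without increasing the average.

\begin{definition}[Cells and lost directions]
The cell of $z\in\DD$ is the closed convex set $C(z)=\{y\in\BB\mid z\text{ minimizes }\tik_y\}$. Let $\No_z$ be the orthogonal projection of $\YY$ onto the closed span of $(C(z)-C(z))\cap\YY$, and put
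\[
\eps_x(z)=\delta^{-1}\norm{\No_z(\Fo(x)-\Fo(z))}.
\]
\end{definition}

The number $\norm{\No_zh}$ is the supremum of $\ip h{y_1-y_0}/\norm{y_1-y_0}$ over $y_0,y_1\in C(z)$ with $0\ne y_1-y_0\in\YY$, or zero if there are no such points. Hence it is universally measurable in $(z,h)$.

If $\DD$ is a linear space, we call $\Fo$ differentiable if $(\Fo(z+th)-\Fo(z))/t$ has a weak$^*$ limit $\Fo'(z)h\in\BB^*$ as $t\to0$, for all $z,h\in\DD$.

\begin{lemma}[Differentiable case]\label{lem:smooth}
If $\DD$ is a linear space, $\Fo$ is differentiable and $\reg$ is G\^ateaux differentiable, then $\No_z\Fo'(z)=0$ and
\[
\eps_x(z)\le\delta^{-1}\norm{\Fo(x)-\Fo(z)-\Fo'(z)(x-z)}.
\]
\end{lemma}

\begin{proof}
For $y\in C(z)$, the optimality condition is $\ip{\Fo'(z)h}y=\ip{\Fo'(z)h}{\Fo(z)}+\alpha\reg'(z)h$. The right side does not depend on $y$, so $\No_z\Fo'(z)h=0$. Now take $h=x-z$.
\end{proof}

\subsection{Transport inside the cells}

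Although $\tik_y$ need not be convex, the function $\psi(y)=-\inf_z\tik_y(z)$ is convex and lower semicontinuous, as a supremum of continuous affine functions. Let $\psi^*$ be its conjugate. If $z$ minimizes some $\tik_y$, then
\[
\psi^*(\Fo(z))=\tfrac12\norm{\Fo(z)}^2+\alpha\reg(z),\qquad
C(z)=\{y'\in\BB\mid \Fo(z)\in\partial\psi(y')\}.
\]
In particular, $V=\Fo\circ\Go_\alpha$ satisfies $V(y)\in\partial\psi(y)$ almost everywhere, and $\No_{\Go_\alpha(y)}$ depends only on $V(y)$.

\begin{lemma}\label{lem:unique}
For almost every $y$, the set $\partial\psi(y)$ has at most one element.
\end{lemma}

\begin{proof}
Consider the Borel set where $\psi$ is finite and its one-sided derivatives along $e_k$ differ. It meets every line parallel to $e_k$ in a countable set, so it is null by Fubini's theorem. Outside the union of these sets, all coefficients $\ip v{e_k}$ of a subgradient $v$ are determined.
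\end{proof}

Consequently, if $\Fo$ is injective and minimizers always exist, then they are almost everywhere unique. They form a Borel graph over a set of full measure and so define a variational reconstruction.

The next result is a conditional form of Talagrand's transport inequality \cite{talagrand}.

\begin{theorem}[Transport inside the cells]\label{thm:transport}
Let $m\in\YY$ and let $\rho_1=f\gamma_m$ be a probability measure with bounded density. Suppose that $\norm V_*$ and $|\psi^*(V)|$ are bounded $\rho_1$-almost surely, and put $\rho_0=\E_{\gamma_m}[f\mid V]\,\gamma_m$. Then there is a coupling $(Y_0,Y_1)$ of $\rho_0$ and $\rho_1$ such that $V(Y_0)=V(Y_1)$ and $Y_1-Y_0\in\YY$ almost surely, and
\[
\E\norm{Y_1-Y_0}^2\le2\delta^2\KL(\rho_1\,\|\,\rho_0).
\]
\end{theorem}

\begin{proof}
Replacing $\psi$ by $\psi(m+\delta\,\cdot)/\delta$, we may assume $m=0$ and $\delta=1$. Write $\gamma=\gamma_0$ and $H_i=\KL(\rho_i\,\|\,\gamma)$. The map $V$ has the same law $\mu$ under $\rho_0$ and $\rho_1$. Since the density of $\rho_0$ is a function of $V$,
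\begin{equation}\label{eq:chain}
H_0=\KL(\mu\,\|\,V_\#\gamma),\qquad H_1-H_0=\KL(\rho_1\,\|\,\rho_0).
\end{equation}

\emph{Step 1: a finite-dimensional interpolation.}
Let $U$ have law $\mu$. Let $\zeta_n$ be independent of $U$ and uniform on a centered ball in the range of $\Pi_n$, so small that $\norm{\zeta_n}_*\le1/n$. Then $U_n=\Pi_nU+\zeta_n$ has a bounded density with compact support. Let $T_i$ be the Brenier map from the law of $U_n$ to $(\Pi_n)_\#\rho_i$, and put
\[
T_t=(1-t)T_0+tT_1,\qquad Y_t^n=T_t(U_n),\qquad 0\le t\le1 .
\]
Each $T_t$ is the gradient of a convex function. The differential entropy of $Y_t^n$ equals that of $U_n$ plus $\E\log\det\nabla T_t(U_n)$, which is concave in $t$. This is the convexity of entropy along generalized geodesics \cite[Proposition~9.3.9]{ags}, \cite{mccann}. Adding the Gaussian potential, and using that projections decrease relative entropy, we obtain
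\begin{equation}\label{eq:convex}
\KL\big(\law Y_t^n\,\|\,(\Pi_n)_\#\gamma\big)+\frac{t(1-t)}2\,\E\norm{Y_1^n-Y_0^n}^2\le(1-t)H_0+tH_1 .
\end{equation}
The Brenier coupling maximizes the expected inner product. Compare it with the coupling $(\Pi_nV(y)+\zeta_n,\Pi_ny)$, where $y\sim\rho_i$ is independent of $\zeta_n$. The $Y_i^n$ are bounded in mean square in $\BB$, so
\begin{equation}\label{eq:opt}
\E\ip U{Y_i^n}\ge\int\ip{V(y)}{\Pi_ny}\,d\rho_i(y)-O(1/n),\qquad i=0,1 .
\end{equation}

\emph{Step 2: the limit stays in one cell.}
The densities of the $\rho_i$ are bounded, so $\Pi_ny\to y$ in $L^2(\rho_i;\BB)$. Hence the triples $(U,Y_0^n,Y_1^n)$ are tight. A subsequence converges in law to a triple $(U,Y_0,Y_1)$ with marginals $\mu,\rho_0,\rho_1$. Since $\norm U_*$ is bounded, the pairings in \eqref{eq:opt} are uniformly integrable, and
\[
\E\ip U{Y_i}\ge\int\ip{V(y)}y\,d\rho_i(y)=\E\psi^*(U)+\E\psi(Y_i).
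\]
Young's inequality $\ip U{Y_i}\le\psi^*(U)+\psi(Y_i)$ must therefore be an equality almost surely. Thus $U\in\partial\psi(Y_0)\cap\partial\psi(Y_1)$. By convexity, $U\in\partial\psi(Y_t)$ for $Y_t=(1-t)Y_0+tY_1$.

\emph{Step 3: the entropy estimate.}
Relative entropy is jointly lower semicontinuous under weak convergence. The norm of $\YY$, extended by $+\infty$, is lower semicontinuous on $\BB$. Hence \eqref{eq:convex} gives, for $0<t<1$,
\[
\KL(\law Y_t\,\|\,\gamma)+\frac{t(1-t)}2\,\E\norm{Y_1-Y_0}^2\le(1-t)H_0+tH_1 .
\]
So $Y_1-Y_0\in\YY$ almost surely, and $\law Y_t\ll\gamma$ for every $t\in[0,1]$. Lemma~\ref{lem:unique} now yields $V(Y_t)=U$ almost surely. By data processing and \eqref{eq:chain}, the first term on the left is at least $H_0$. Therefore $(1-t)\E\norm{Y_1-Y_0}^2\le2(H_1-H_0)$, and we let $t\to0$.
\end{proof}

\begin{corollary}[Conditional sub-Gaussian bound]\label{cor:subg}
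Let $Y\sim\gamma_m$ and let $h$ be a Borel function of $V(Y)$ with values in $\BB^*$. Put $\varphi=\ip hY-\E[\ip hY\mid V]$. Then, almost surely,
\[
\log\E[e^\varphi\mid V]\le\frac{\delta^2}2\norm{\No_{\Go_\alpha(Y)}h}^2 .
\]
\end{corollary}

\begin{proof}
We use the duality argument of \cite{bobkov}. Put $q=\norm{\No_{\Go_\alpha(Y)}h}$, $\varphi_k=\min\{\varphi,k\}$ and $L_k=\log\E[e^{\varphi_k}\mid V]$. Let $A$ be a $V$-measurable event of positive probability on which $\norm V_*$, $|\psi^*(V)|$, $\norm h_*$ and $|L_k|$ are bounded. Apply Theorem~\ref{thm:transport} with $f=1_Ae^{\varphi_k-L_k}/\gamma_m(A)$. Then $\rho_0=\gamma_m(\cdot\mid A)$ and $\int\varphi\,d\rho_0=0$. Since $Y_0$ and $Y_1$ lie in the same cell,
\begin{align*}
\int L_k\,d\rho_0&=\int\varphi_k\,d\rho_1-\KL(\rho_1\,\|\,\rho_0)
\le\E\Big[\ip h{Y_1-Y_0}-\frac{\norm{Y_1-Y_0}^2}{2\delta^2}\Big]\\
&\le\E\Big[q\norm{Y_1-Y_0}-\frac{\norm{Y_1-Y_0}^2}{2\delta^2}\Big]
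\le\frac{\delta^2}2\int q^2\,d\rho_0 .
\end{align*}
As $A$ was arbitrary, $L_k\le\delta^2q^2/2$ almost surely. Let $k\to\infty$.
\end{proof}

\subsection{The information inequality}

The simulation is simple to describe. Given $z$, we draw data as if $z$ were the true signal, conditioned on the event that their reconstruction has the same image under $\Fo$ as $z$.

\begin{theorem}[Information inequality]\label{thm:main}
For every variational reconstruction $\Go_\alpha$ and every $\delta>0$ there is a Markov kernel $S$ with the following properties. Here $x\in\DD$ is arbitrary, $y^\delta\sim P_x$ and $z=\Go_\alpha(y^\delta)$.
\begin{enumerate}
\item $\KL(P_x\,\|\,P_x^S)\le\frac12\E\,\eps_x(z)^2$ and $\TV(P_x,P_x^S)\le\E\min\{1,\eps_x(z)/2\}$.
\item For every Borel function $\ell\colon\BB\to[0,1]$ and every $\eps\in(0,1]$,
\[
\int\ell\,dP_x^S\le e^{\sqrt\eps}\int\ell\,dP_x+e^{1-1/(2\eps)}+\PP(\eps_x(z)>\eps).
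\]
\item If $x$ is drawn from a prior $\pi$, then the posteriors given the data and given the reconstruction satisfy
\[
\E\KL\big(\pi(\cdot\mid y^\delta)\,\|\,\pi(\cdot\mid z)\big)\le\tfrac12\E\,\eps_x(z)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma_0^v$ be a regular conditional law of $\gamma_0$ given $V=v$. By Fernique's theorem, for almost every $v$ it integrates $\exp(k\norm y_\BB)$ for all $k$. For these $v$ and every $m\in\BB^*$, define the probability measure
\[
d\gamma_m^v(y)\propto\exp\big(\ip my/\delta^2\big)\,d\gamma_0^v(y).
\]
By the Cameron--Martin formula, $\gamma_m^v$ is a conditional law of $\gamma_m$ given $V=v$. Put $S(z,\cdot)=\gamma_v^v$ with $v=\Fo(z)$, and define $S$ arbitrarily for exceptional $v$.

Fix $m=\Fo(x)$. Then $P_x$ and $P_x^S$ are the mixtures of $\gamma_m^v$ and $\gamma_v^v$ over the same law of $v$. Take $h=(v-m)/\delta^2$ and $\varphi$ as in Corollary~\ref{cor:subg}. We have
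\[
\frac{d\gamma_v^v}{d\gamma_m^v}=e^{\varphi-L},\qquad
L=\log\int e^\varphi\,d\gamma_m^v=\KL(\gamma_m^v\,\|\,\gamma_v^v).
\]
The corollary gives $0\le L\le\eps_x(z)^2/2$. Part (a) follows from Pinsker's inequality and the joint convexity of $\KL$ and $\TV$.

For (b), suppose that $\eps_x(z)\le\eps$. Apply the corollary to $kh$ with $k=\eps^{-3/2}\ge1$. This gives
\[
\gamma_v^v(\varphi>\sqrt\eps)\le e^{-(k-1)\sqrt\eps}\int e^{k\varphi}\,d\gamma_m^v
\le e^{-(k-1)\sqrt\eps+k^2\eps^2/2}\le e^{1-1/(2\eps)} .
\]
On the set $\{\varphi\le\sqrt\eps\}$ the density is at most $e^{\sqrt\eps}$. Integrating over $v$ proves (b).

The left side of (c) is the conditional mutual information $I(x;y^\delta\mid z)$. By the chain rule it is at most $I(x;y^\delta\mid V)$. The latter is the minimum of $\E\KL(\gamma^V_{\Fo(x)}\,\|\,Q_V)$ over all kernels $Q$, and we may take $Q_v=\gamma_v^v$.
\end{proof}

Part (a) and Lemma~\ref{lem:smooth} give \eqref{eq:intro}. The classical curvature formula also becomes a nonasymptotic inequality.

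\begin{corollary}[Fisher information]
Let $m\in\YY$ and $h\in\BB^*$, and consider the model $Y\sim\gamma_{m+th}$ at $t=0$. Passing from $Y$ to $z=\Go_\alpha(Y)$ reduces the Fisher information $\delta^{-2}\norm h^2$ by at most $\delta^{-2}\E\norm{\No_zh}^2$.
\end{corollary}

\begin{proof}
The score of a statistic is the conditional expectation of the full score $\delta^{-2}\ip h{Y-m}$. The loss is therefore at most $\delta^{-4}\E\operatorname{Var}(\ip hY\mid V)$. Applying Corollary~\ref{cor:subg} to small multiples of $h$ bounds this conditional variance by $\delta^2\norm{\No_zh}^2$.
\end{proof}

For least squares on a circle of curvature $\kappa$ and a unit tangent $h$, this bound tends to $\kappa^2$. That is the exact limiting loss \cite{efron}, so the constant cannot be improved.

\section{Convergence rates and the smoothness threshold}\label{sec:rates}

Let $(\HH_t)_{t\in\R}$ be a Hilbert scale with norms $\norm x_t^2=\sum_k\lambda_k^{2t}x_k^2$, where $\lambda_k\asymp k^{1/d}$. The Sobolev spaces on a $d$-dimensional torus are the standard example.

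\begin{assumption}[Hilbert scale conditions]\label{ass}
Let $a\ge0$ and $s>0$ with $s+a>d/2$, and let $b_1,b_2\in[-s,a]$. The domain $\DD$ is a closed subspace of $\HH_s$, and $\reg=\frac12\norm\cdot_s^2$. There are $c,C>0$ such that for all $x,z\in\DD$:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $c\norm{x-z}_{-a}\le\norm{\Fo(x)-\Fo(z)}\le C\norm{x-z}_{-a}$.
\item $\Fo\colon\DD\to\BB^*$ is differentiable, and
\[
\norm{\Fo(x)-\Fo(z)-\Fo'(z)(x-z)}\le C\norm{x-z}_{-b_1}\norm{x-z}_{-b_2}.
\]
\item $\tik_y$ has a minimizer for all $y\in\BB$ and $\alpha>0$.
\end{enumerate}
\end{assumption}

Condition (A1) is the two-sided estimate used in \cite{hofmann}. Put
\[
b=b_1+b_2,\qquad s_*=a-b+\frac d2,\qquad \MM_\rho=\{x\in\DD\mid\norm x_s\le\rho\}.
\]
A Lipschitz derivative on $\HH_0$ corresponds to $b_1=b_2=0$, and then $s_*=a+d/2$. The strong form of the tangential cone condition \cite{hanke} corresponds to $b_1=0$ and $b_2=a$. Then $s_*=d/2$, whatever the degree of ill-posedness.

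\subsection{Rates above the threshold}

\begin{theorem}[Post-processing matches every method]\label{thm:above}
Let Assumption~\ref{ass} hold with $s>s_*$. Let $\rho>0$ and $\alpha=\delta^{4(s+a)/(2s+2a+d)}$.
\begin{enumerate}
\item $\Delta(\Go_\alpha,\delta,\MM_\rho)=O\big(\delta^{2(s-s_*)/(2s+2a+d)}\big)$.
\item There are $\nu,\delta_0>0$ with the following property. For every $\delta<\delta_0$ and every Borel map $\Psi\colon\BB\to\HH_0$ there is a Borel map $\nn\colon\DD\to\HH_0$ such that, for all $x\in\MM_\rho$,
\begin{equation}\label{eq:mse}
\E\norm{\nn\Go_\alpha(y^\delta)-x}_0^2\le(1+\delta^\nu)\,\E\norm{\Psi(y^\delta)-x}_0^2+\exp(-\delta^{-\nu}).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Lambda=\delta^{-2/(2s+2a+d)}$, so that $\alpha=\Lambda^{-2(s+a)}=\delta^2\Lambda^d$. Write $|h|_\alpha^2=\norm h_{-a}^2+\alpha\norm h_s^2$. Fix $x\in\MM_\rho$ and let $z=\Go_\alpha(y^\delta)$. Constants below do not depend on $x$ or $\delta$.

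The inequality $\tik_{y^\delta}(z)\le\tik_{y^\delta}(x)$ reads
\[
\tfrac12\norm{\Fo(z)-\Fo(x)}^2+\tfrac\alpha2\norm z_s^2\le\delta\ip{\Fo(z)-\Fo(x)}\xi+\tfrac\alpha2\norm x_s^2 .
\]
Use (A1) and $\norm z_s^2\ge\frac12\norm{z-x}_s^2-\norm x_s^2$. With $3\kappa=\min\{c^2/2,1/4\}$ we obtain
\begin{equation}\label{eq:basic}
3\kappa|z-x|_\alpha^2\le\delta\ip{\Fo(z)-\Fo(x)}\xi+\alpha\rho^2 .
\end{equation}
Define
\[
W(\xi)=\sup_{h\in\DD}\big(\delta\ip{\Fo(x+h)-\Fo(x)}\xi-\kappa|h|_\alpha^2\big)\ge0 .
\]
The expression is continuous in $h$ on each set $\{\norm{\Fo(x+h)}_*\le k\}$, so the supremum can be restricted to a fixed countable set. The Sudakov--Fernique inequality \cite[Theorem~2.2.3]{adlertaylor} states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. By (A1) we may compare with $C\delta\sum_k\lambda_k^{-a}g_kh_k-\kappa|h|_\alpha^2$, where the $g_k$ are independent standard normal variables. Maximizing in each coordinate gives
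\[
\E W\le\frac{C^2\delta^2}{4\kappa}\sum_k\frac1{1+(\lambda_k/\Lambda)^{2(s+a)}}\le C_1\delta^2\Lambda^d .
\]
The set $\{W\le2C_1\delta^2\Lambda^d\}$ has probability at least $1/2$. By the Gaussian isoperimetric inequality, with probability at least $1-e^{-\Lambda^d/2}$ we can write $\xi=\xi_0+w$, with $\xi_0$ in this set and $\norm w^2\le\Lambda^d$. In that case (A1) gives
\[
\delta\ip{\Fo(z)-\Fo(x)}\xi\le W(\xi_0)+\kappa|z-x|_\alpha^2+C\delta\Lambda^{d/2}|z-x|_\alpha ,
\]
and \eqref{eq:basic} yields $|z-x|_\alpha^2\le C_2\delta^2\Lambda^d$.

Treating $\lambda_k\le\Lambda$ and $\lambda_k>\Lambda$ separately shows that $\norm h_{-b_i}\le\Lambda^{a-b_i}|h|_\alpha$. Lemma~\ref{lem:smooth} and (A2) therefore give
\[
\eps_x(z)\le C_3\,\delta\Lambda^{2a-b+d}=C_3\Lambda^{s_*-s}=:\eps
\quad\text{with probability at least }1-e^{-\Lambda^d/2}.
\]
Part (a) follows from Theorem~\ref{thm:main}(a).

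For (b), note that $\MM_\rho$ is bounded, closed and convex in $\HH_0$. Projecting onto it does not increase the error, so we may assume that $\Psi$ takes values in $\MM_\rho$. Let $D$ be the diameter of $\MM_\rho$ in $\HH_0$, and put $\nn(z)=\int\Psi(y)\,S(z,dy)$. By Jensen's inequality and Theorem~\ref{thm:main}(b), the left side of \eqref{eq:mse} is at most
\[
e^{\sqrt\eps}\,\E\norm{\Psi(y^\delta)-x}_0^2+D^2\big(e^{1-1/(2\eps)}+e^{-\Lambda^d/2}\big).
\]
Since $\eps$ and $\Lambda^{-1}$ decay like positive powers of $\delta$, the claim follows.
\end{proof}

The first step in this theorem does not depend on $\Psi$. Thus every polynomial rate that any method achieves on any subset of $\MM_\rho$ is also achieved by post-processing the same Tikhonov reconstruction. This includes rates much faster than that of $\Go_\alpha$ itself.

\subsection{Loss of information below the threshold}

\begin{theorem}[Sharpness]\label{thm:below}
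For all $a,b_1,b_2,d,s$ as in Assumption~\ref{ass}, there are a Hilbert scale and an operator satisfying that assumption such that the following hold for every parameter choice $\alpha=\alpha(\delta)>0$.
\begin{enumerate}
\item If $s<s_*$, then $\Delta(\Go_\alpha,\delta,\MM_\rho)\to1$ for every $\rho>0$. If $s=s_*$, then
\[
\lim_{\rho\to\infty}\liminf_{\delta\to0}\Delta(\Go_\alpha,\delta,\MM_\rho)=1 .
\]
\item If $s<s_*-d/4$ and $\rho>0$, there are finite sets $\MM^\delta\subseteq\MM_\rho$ and maps $\Psi_\delta$, independent of $\alpha$, such that for $x$ uniform on $\MM^\delta$,
\[
\PP\big(\Psi_\delta(y^\delta)=x\big)\to1,\qquad
\sup_{\nn}\PP\big(\norm{\nn\Go_\alpha(y^\delta)-x}_0<\tfrac12\norm x_0\big)\to0 .
\]
The supremum is over all Borel maps. For small $\delta$, the elements of $\MM^\delta$ have a common norm $\norm x_0\ge\delta$. In particular, \eqref{eq:mse} fails.
\end{enumerate}
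\end{theorem}

The operator will measure a vector together with its pairwise products. We first study this situation in $\R^p$.

\begin{lemma}\label{lem:block}
Let $\theta$ be uniform on the unit sphere of $\R^p$, let $r=\sqrt p/200$, and let
\[
Y=(Y_1,Y_2)=(r\theta+\xi_1,\;t\theta\theta^T+\xi_2)\in\R^p\times\R^{p\times p},
\]
where the noise is independent of $\theta$ and has independent standard normal entries. Let $Z=Z(Y)\in\R^p\setminus\{0\}$ satisfy $Z(Oy_1,Oy_2O^T)=OZ(y_1,y_2)$ almost everywhere, for each orthogonal matrix $O$.

There are an absolute constant $c_0>0$ and sets $E=E_{p,t}$ such that the following hold, uniformly in $Z$, as $t\to\infty$ and $t/\sqrt p\to0$. First, $\PP((\theta,Z,Y)\in E)\to1$. Second, eventually
\[
\PP((\theta,Z,Y^*)\in E)\le e^{-c_0t^2}
\]
for every $Y^*$ that is conditionally independent of $\theta$ given $Z$.
\end{lemma}

\begin{proof}
Put $\beta=r/\sqrt{r^2+p}\le1/200$ and $\tau=t/\sqrt p$. For a triple $(\theta,z,y)$ with $z,y_1\ne0$, write $w=z/|z|$, $e=y_1/|y_1|$ and $M=(y_2+y_2^T)/2$. Let $E$ be the set of such triples with
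\begin{align}
&\norm M_{\rm op}\le3\sqrt p,\qquad|\tr M|\le p,\label{eq:E1}\\
&\ip\theta e\ge\beta-\tau,\qquad|\ip\theta w|\le\beta+4\tau,\label{eq:E2}\\
&\ip{M(\theta-\beta e)}{\theta-\beta e}\ge t/2 .\label{eq:E3}
\end{align}

\emph{The true data.}
We have $\norm{\xi_2}_{\rm op}\le2\sqrt p+O_P(1)$ and $\tr\xi_2=O_P(\sqrt p)$, so \eqref{eq:E1} holds with probability tending to one. The component of $Y_1$ along $\theta$ is $r+O_P(1)$, and the orthogonal component has length $\sqrt p+O_P(1)$. Hence $\ip\theta e=\beta+O_P(p^{-1/2})$. Given $(\theta,Y_1)$, the left side of \eqref{eq:E3} is Gaussian with mean at least $t(1-\beta)^2$ and variance at most $16$.

It remains to bound $\ip\theta w$. Put $\theta^\perp=\theta-\ip\theta ee$, and let $\PP_0$ be the law of $(\theta,Y)$ when $Y_2$ is pure noise. Under $\PP_0$, given $Y$ and $\ip\theta e$, the vector $\theta^\perp$ is uniform on a sphere of radius at most one in $e^\perp$. The spherical cap estimate gives
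\[
\PP_0(|\ip{\theta^\perp}w|>3\tau)\le2e^{-9(p-1)\tau^2/2}\le2e^{-2t^2}.
\]
The density of the true law with respect to $\PP_0$ is $\exp(t\ip{Y_2\theta}\theta-t^2/2)$. Under the true law, it is at most $e^{t^2}$ with probability tending to one. Thus $|\ip{\theta^\perp}w|\le3\tau$ with probability tending to one, which completes \eqref{eq:E2}.

\emph{The simulated data.}
Write $\theta=qw+\sqrt{1-q^2}\,\eta$ with $q=\ip\theta w$. The law of $(\theta,Z)$ is invariant under simultaneous orthogonal transformations. Hence, given $(Z,q,Y^*)$, the vector $\eta$ is uniform on the unit sphere of $w^\perp$. Condition on these variables, and compute $e$ and $M$ from $Y^*$. We may assume \eqref{eq:E1} and $|q|\le\beta+4\tau$, since otherwise the triple is not in $E$.

Put $v=qw-\beta e$. The left side of \eqref{eq:E3} is $\ip{Mv}v+f(\eta)$, where
\[
f(\eta)=2\sqrt{1-q^2}\,\ip{Mv}\eta+(1-q^2)\ip{M\eta}\eta .
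\]
The function $f$ is $18\sqrt p$-Lipschitz on the sphere, and its mean is at most $(p+3\sqrt p)/(p-1)\le2$. By concentration on the sphere, for large $t$ and outside an event of probability $e^{-c_0t^2}$, we have $f(\eta)\le t/4$ and $|\ip\eta e|\le\tau$. In that case \eqref{eq:E2} implies $q\ip we\ge\beta-2\tau$, so
\[
|v|^2\le(\beta+4\tau)^2+\beta^2-2\beta(\beta-2\tau)=12\beta\tau+16\tau^2 .
\]
Then $\ip{Mv}v\le(36\beta+48\tau)t<t/4$ for small $\tau$, and \eqref{eq:E3} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
\emph{The operator.}
Divide the coordinates into consecutive blocks $x^{(j)}\in\R^p$ of size $p=p_j=2^j$. On block $j$, let all $\lambda_k$ equal $\lambda=p^{1/d}$, and put $R=\lambda^{b-2a}$. Take $\DD=\HH_s$ and define $\Fo$ blockwise by
\[
\Fo(x)^{(j)}=\big(u,\;R\,Q(u/R)\big)\in\R^p\times\R^{p\times p},\qquad
u=\lambda^{-a}x^{(j)},\qquad Q(w)=\frac{ww^T}{1+|w|^2}.
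\]
The space $\YY$ is the Hilbert sum of the blocks, with the Frobenius norm on matrices. The first two derivatives of $Q$ are bounded independently of $p$. This gives (A1). It also bounds the linearization error in block $j$ by $C\lambda^{-b}|x^{(j)}-z^{(j)}|^2$. Summing and applying the Cauchy--Schwarz inequality gives the estimate in (A2).

Choose $d/2<\sigma<s+a$ and define $\BB$ by
\[
\norm y_\BB^2=\sum_jp_j^{-2\sigma/d}\big(|y_1^{(j)}|^2+\norm{y_2^{(j)}}_{\rm op}^2\big).
\]
Then $\E\norm\xi_\BB^2\le C\sum_jp_j^{1-2\sigma/d}<\infty$. The matrix blocks of $\Fo(x)-\Fo(z)$ have rank at most two, so $\norm{\Fo(x)-\Fo(z)}_*\le C\norm{x-z}_{\sigma-a}$. Together with blockwise smoothness, this gives differentiability. Since $\HH_s$ embeds compactly in $\HH_{\sigma-a}$, it also shows that $\tik_y$ is coercive and weakly sequentially lower semicontinuous. Thus (A3) holds.

The functional $\tik_y$ is a sum over blocks, and its minimizer is almost everywhere unique. Hence block $j$ of $\Go_\alpha(y)$ depends only on block $j$ of $y$, and has the equivariance required in Lemma~\ref{lem:block}. It is almost surely nonzero, because the gradient of $\tik_y$ in $u$ at $u=0$ is $-y_1^{(j)}$.

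\emph{The signals.}
Let $T(p)>0$ be nondecreasing with $T(p)=o(\sqrt p)$. Choose the first block for which $\delta p/R\ge T(p)$. Since $b\le2a$, we have $p\to\infty$ and $\delta p/R\asymp T(p)$ as $\delta\to0$. Let $x_\theta$ be supported in this block, with $u=\delta r\theta$. After division by $\delta$, the data in this block are those of Lemma~\ref{lem:block}, with
\begin{equation}\label{eq:scaling}
t=\frac{r^2\delta/R}{1+(r\delta/R)^2}\asymp T(p),\qquad
\norm{x_\theta}_s=\lambda^{s+a}\delta r\asymp T(p)\,\lambda^{s-s_*}.
\end{equation}
Let $Z$ be this block of $\Go_\alpha(y^\delta)$. All other blocks are independent of $(\theta,Y)$ and act only as additional randomization.

\emph{Proof of (a).}
For $s<s_*$ take $T(p)=\log p$. By \eqref{eq:scaling}, $x_\theta\in\MM_\rho$ for small $\delta$. Let $E'$ be the set of pairs $(\theta,y)$ that satisfy all conditions defining $E$ except the bound on $\ip\theta w$. That bound involves only $(\theta,Z)$ and holds with probability tending to one. By the lemma, the probability of $E'$ therefore tends to one for the true data. It tends to zero for data simulated by a kernel $S$, uniformly in $S$. The difference of the two probabilities is at most $\sup_\theta\TV(P_{x_\theta},P_{x_\theta}^S)$, so $\Delta\to1$.

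For $s=s_*$ take $T$ to be a small constant multiple of $\rho$. The same argument applies when first $\delta\to0$ and then $\rho\to\infty$.

\emph{Proof of (b).}
Take $T(p)=p^{1/4}\log p$. Again $x_\theta\in\MM_\rho$ for small $\delta$, and now $J:=c_0t^2$ satisfies $J/\sqrt p\to\infty$. We use the information density method of channel coding \cite{verdu}. Let $i_Y(\theta,y)$ be the logarithm of the density of the law of $Y$ given $\theta$, with respect to the marginal law of $Y$. Define $i_Z(\theta,z)$ in the same way. By symmetry, the conditional laws of $i_Y=i_Y(\theta,Y)$ and $i_Z=i_Z(\theta,Z)$ given $\theta$ do not depend on $\theta$.

With $m_\theta=(r\theta,t\theta\theta^T)$ and $\xi=(\xi_1,\xi_2)$, we have
\[
i_Y=-\log\int\exp\big(\ip{m_{\theta'}-m_\theta}\xi-\tfrac12|m_{\theta'}-m_\theta|^2\big)\,d\theta' ,
\]
where $d\theta'$ is the uniform probability measure. This is $2(r+t)$-Lipschitz in $\xi$. Hence $i_Y=I+O_P(\sqrt p)$, where the mutual information $I=\E i_Y$ is at most $(r^2+t^2)/2\le p/100$.

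Draw $Y^*$ from the conditional law of $Y$ given $Z$, independently of $\theta$ given $Z$. The law of $(\theta,Z,Y)$ has density $e^{i_Y-i_Z}$ with respect to that of $(\theta,Z,Y^*)$. The lemma gives
\[
\PP(i_Y-i_Z\le3J/4)\le o(1)+e^{3J/4}e^{-J}\to0 .
\]
Consequently, with probability tending to one,
\begin{equation}\label{eq:gap}
i_Y>I-J/4\qquad\text{and}\qquad i_Z\le I-5J/8 .
\end{equation}

Draw $N=\lceil e^{I-J/2}\rceil$ independent uniform unit vectors $\theta_k$. Decode $Y$ by the first $k$ with $i_Y(\theta_k,Y)>I-J/4$. By Markov's inequality, a given wrong vector passes this test with probability at most $e^{-I+J/4}$. The mean error probability is thus at most $o(1)+e^{-J/4}$. Moreover, all mutual distances are at least one, except with probability $N^2e^{-p/8}\to0$. Fix a realization with this separation and with error probability $o(1)$. It defines $\MM^\delta=\{x_{\theta_k}\mid k\le N\}$ and $\Psi_\delta$.

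Now consider any decoder based on $Z$. Its decision regions are disjoint, so their probabilities under the marginal law of $Z$ sum to at most one. By \eqref{eq:gap}, its success probability is at most $o(1)+e^{I-5J/8}/N\to0$. The same bound holds for randomized decoders. A reconstruction with error below $\frac12\norm x_0$ identifies $x$ as its nearest point in $\MM^\delta$, which proves the second limit. Finally, $\norm{x_\theta}_0=\lambda^a\delta r\ge\delta$ for small $\delta$.
\end{proof}

\section{Examples of inverse problems}\label{sec:ex}

\subsection{Discretized problems and saturation}

Semialgebraic maps include matrices, saturation, absolute values, discrete total variation, ReLU networks and all their compositions. They may be singular and far from injective.

\begin{theorem}[Semialgebraic problems]\label{thm:tame}
Let $\YY=\R^n$, and let $\DD\subseteq\R^k$, $\Fo$ and $\reg\ge0$ be semialgebraic. Let $\Go_\alpha$ be variational reconstructions, and assume one of the following:
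\begin{enumerate}[label=(\roman*)]
\item $\alpha=O(\delta^2)$.
\item $\alpha=O(\delta)$, $\DD=\R^k$, $\Fo$ is continuous and piecewise affine, and $\reg=\frac12|\cdot-x_0|^2$.
\end{enumerate}
Then for each $x\in\DD$ there is $\nu>0$ such that the kernel of Theorem~\ref{thm:main} satisfies $\KL(P_x\,\|\,P_x^S)=O(\delta^{2\nu})$. For every fixed prior, the gap between the optimal Bayes risks of two-step methods and of arbitrary methods tends to zero, uniformly over losses with values in $[0,1]$.
\end{theorem}

\begin{proof}
The function $g(v)=\inf\{\reg(z)\mid\Fo(z)=v\}$ is semialgebraic on $\Fo(\DD)$. Partition $\Fo(\DD)$ into finitely many semialgebraic $C^1$ manifolds on which $g$ is $C^1$; see \cite{bcr}. Let $T_v$ be the tangent space at $v$ of the manifold containing $v$. If $y\in C(z)$, then $v=\Fo(z)$ minimizes $\frac12|v-y|^2+\alpha g(v)$ over $\Fo(\DD)$. Stationarity along the manifold determines the component of $y$ in $T_v$. Hence $\No_z$ vanishes on $T_v$.

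Fix $m=\Fo(x)$. We claim that $\dist(v-m,T_v)/|v-m|\to0$ as $v\to m$. Otherwise the curve selection lemma gives an analytic arc ending at $m$, lying in one of the manifolds apart from its endpoint, on which this ratio is bounded below. This is impossible, because the secant and tangent directions of such an arc have the same limit. A semialgebraic function of one variable that tends to zero at the origin is bounded there by a multiple of a positive power. As the ratio is also at most one, there are $C,\nu>0$ with
\[
\dist(v-m,T_v)\le C|v-m|^{1+\nu}\qquad\text{for all }v\in\Fo(\DD).
\]
By Theorem~\ref{thm:main}(a), it now suffices to show that $v=\Fo(\Go_\alpha(y^\delta))$ satisfies $|v-m|\le C\delta(1+|\xi|)$. Minimality gives
\[
\tfrac12|v-m|^2\le\delta|\xi|\,|v-m|+\alpha\big(g(m)-g(v)\big).
\]
In case (i), the last term is $O(\delta^2)$ from above, since $g\ge0$.

In case (ii), the graph of $\Fo^{-1}$ is a finite union of polyhedra. By Robinson's theorem \cite{robinson}, for $v$ near $m$ every point of $\Fo^{-1}(v)$ lies within $C|v-m|$ of $\Fo^{-1}(m)$. Hence $g(m)-g(v)\le C|v-m|$ near $m$. Since $g\ge0$, this holds for all $v\in\Fo(\DD)$ after enlarging $C$. The required bound follows in both cases.

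The gap in Bayes risk is at most the prior mean of $\TV(P_x,P_x^S)$, which tends to zero by dominated convergence.
\end{proof}

Both problems computed in \cite{boink} have the form $\Fo(x)=\min\{\Ao x,M\}$, taken componentwise, where $\Ao$ is the identity or a sparse angle Radon matrix. With quadratic Tikhonov regularization as the first step, they fall under (ii). This includes the classical choice $\alpha\asymp\delta$. The constants depend on $x$ and on the discretization, and no uniformity in either is claimed.

\subsection{Tomography with a nonlinear detector}

Let $\HH_t$ be the Sobolev spaces on $(\R/2\pi\mathbb Z)^2$, and let $\DD$ consist of the functions in $\HH_s$ supported in the closed unit disc. Let $\Ao$ be the full angle Radon transform, with values in $\YY=L^2(\Sigma)$, where $\Sigma=S^1\times(-2,2)$. Let $\phi\in C^3(\R)$ have bounded derivatives of orders one to three, with $\inf\phi'>0$. The operator $\Fo(x)=\phi\circ\Ao x$ models a detector with soft saturation.

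\begin{corollary}
For this operator and $s>3/2$, the conclusions of Theorem~\ref{thm:above} hold with $d=2$, $a=1/2$ and $s_*=3/2$.
\end{corollary}

\begin{proof}
We use the estimates $\norm{\Ao h}_{H^{t+1/2}(\Sigma)}\asymp\norm h_t$ for $t=-1/2$ and $0\le t\le s$ \cite[Section~II.5]{natterer}. The first gives (A1). The linearization error is at most
\[
C\norm{\Ao h}_{L^4}^2\le C\norm{\Ao h}_{H^{1/2}}^2\le C\norm h_0^2,\qquad h=x-z,
\]
so we can take $b_1=b_2=0$.

Let $\BB$ be the dual of $H^{3/2}(\Sigma)$. It carries the noise, because $H^{3/2}(\Sigma)\subseteq L^2(\Sigma)$ is a Hilbert--Schmidt embedding. We have $\Ao x\in H^2(\Sigma)$, and the chain rule gives
\[
\norm{\Fo(x)}_{H^1}\le C(1+\norm x_s),\qquad\norm{\Fo(x)}_{H^2}\le C(1+\norm x_s)^2 .
\]
By interpolation, $\norm{\Fo(x)}_*\le C(1+\norm x_s)^{3/2}$, so $\tik_y$ is coercive. By (A1) and the $H^2$ bound, $\Fo$ maps weakly convergent sequences in $\DD$ to convergent sequences in $H^{3/2}(\Sigma)$. This proves (A3). Finally, the difference quotients of $\Fo$ converge in $L^2(\Sigma)$ and are bounded in $H^2(\Sigma)$, so $\Fo$ is differentiable.
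\end{proof}

\section{Conclusion}\label{sec:concl}

Under Gaussian noise, the information lost by variational regularization is controlled by the part of the data error that is parallel to the cell of the minimizer. For unconstrained differentiable problems this part is at most the linearization error. Once that error is small compared with the noise level, a method gains asymptotically nothing, for bounded losses, by returning to the data after the first reconstruction. Within the class of Assumption~\ref{ass}, asymptotic sufficiency on all balls is guaranteed exactly when $s>s_*$. It remains open whether the comparison \eqref{eq:mse} of mean squared errors extends to the range $s_*-d/4\le s\le s_*$, and how large a network must be to realize the post-processing.

\end{document}
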